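\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{url}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\newcommand{\Sc}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\up}{^{\uparrow}}

\begin{document}

\title{Deep or Wide?\\Scattering Needs Logarithmic Depth\\
in Norm-Bounded Networks of Any Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wavelet scattering network exhausts a sound with $N$ harmonics in about $\log N$ layers.
We prove that this depth belongs to the operator itself: any network with convex Lipschitz activations that reproduces dyadic Shannon scattering to accuracy $N^{-a}$ has depth at least $c\log N$, or else the norms of its layers multiply to at least $N^{c}$.
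Its width, filters, and connectivity are arbitrary.
With bounded depth and norms, the worst-case error tends to that of the zero map.
The proof has two parts.
First, every convex Lipschitz function on a Hilbert space, including the complex modulus, acts boundedly on Sobolev spaces of order $1<s<3/2$.
Secondly, scattering folds a line segment of sounds $2^m$ times within $O(m)$ octaves.
The first part also gives the optimal exponent of energy decay: a factor $Q^{-3+o(1)}$ per layer at quality factor $Q$, already attained by two beating tones.
\end{abstract}

\section{Introduction}
Two partials in the same auditory filter produce a fluctuating envelope.
With more partials, the components of this envelope beat against each other, and so on at ever slower rates.
The scattering transform $\Sc$ describes this cascade by iterating wavelet filters and the complex modulus \cite{mallat,anden}.
Lostanlen, Cohen-Hadria, and Bello proved, for the squared modulus, that the cascade of a Fourier series stops at a depth logarithmic in its bandwidth \cite{source}.
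For the ordinary modulus, the same depth suffices up to a small remainder \cite{waldspurger,wiatowski,fuhr}.

These results concern one way of computing $\Sc$.
As noted in \cite{source}, logarithmic depth is costly, and a richer two-layer architecture may replace it on self-similar spectra \cite{spiral}.
This raises the converse question: could a shallow network, with learned filters and enough channels, replace it on all periodic sounds?

This article answers in the negative, with a lower bound on depth that matches the upper bound up to a constant factor.
We place no limit on width.
We only limit the \emph{gain}, i.e., the product of the operator norms of the layers, which equals one for scattering.
Some such limit is needed, since otherwise one hidden layer approximates any continuous function on a compact set.

Classical depth separations bound the width of the shallow network \cite{eldan,telgarsky}, as does the recent hierarchy of Safran \cite{safran}.
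At unlimited width, Parkinson \emph{et al.} separate one hidden layer from two in terms of weight norms \cite{parkinson}.
Depth requirements of $1$-Lipschitz networks are also studied in \cite{lipschitz}.
Our target is a single operator that was fixed in advance, and our bound holds simultaneously for unlimited width, polynomial gain, and logarithmic depth.
We borrow from Telgarsky the idea of iterating a tent map \cite{telgarsky}, and we count oscillations by covering intervals, as in \cite{chatziafratis}.
Counting linear pieces gives nothing at unlimited width, so we replace it with a Sobolev inequality.

\section{Scattering networks and their competitors}
Signals are real functions on $\T=\R/2\pi\Z$, and $\Vert\cdot\Vert$ is the $\mathbf{L}^2$ norm for the uniform probability measure.
For $f$ on $\T$ with values in a Hilbert space, we write
\begin{equation}
|f|_s^2=\sum_{n\neq0}|n|^{2s}\Vert\widehat f(n)\Vert^2 .
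\end{equation}
Given an integer $Q\geq1$, the complex Shannon wavelets are the Fourier multipliers
\begin{equation}
\widehat\psi_\lambda=\sqrt2\,\one_{[\lambda,\,2^{1/Q}\lambda)},
\qquad \lambda=2^{j/Q},\quad j\geq0.
\end{equation}
For a path $p=(\lambda_1\ldots\lambda_m)$ of length $|p|=m\geq0$, the \emph{node} $\U[p]y$ is defined by $\U[\emptyset]y=y$ and $\U[p,\lambda]y=|\U[p]y\ast\psi_\lambda|$.
The coefficient $\Sc[p]y$ is its mean over $\T$, and $\Sc y$ is the sequence of all coefficients.
Unlike \cite{source}, we keep the modulus unsquared and allow all paths, as in \cite{mallat}.

Every real $y$ satisfies $\Vert y\Vert^2=\widehat y(0)^2+\sum_\lambda\Vert y\ast\psi_\lambda\Vert^2$.
Hence each $\U[p]$ is nonexpansive, and so is $\Sc$, with values in $\ell^2$.
The energy $E_m(y)=\sum_{|p|=m}\Vert\U[p]y\Vert^2$ obeys
\begin{equation}
E_{m+1}=E_m-\sum_{|p|=m}(\Sc[p]y)^2\leq\sum_{|p|=m}|\U[p]y|_s^2
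\label{eq:balance}
\end{equation}
for all $s\geq0$.
Let us recall why logarithmic depth suffices.
If $z=y\ast\psi_\lambda$, the derivative of $|z|$ is bounded pointwise by $|z'-\frac43\ii\lambda z|$, and $|n-\frac43\lambda|\leq n/3$ in the passband.
Thus each layer divides the seminorm $|\cdot|_1$ by three at least:
\begin{equation}
E_{m+1}(y)\leq 9^{-m}|y|_1^2 .
\label{eq:basic}
\end{equation}
It follows that $\Vert\Sc y\Vert=\Vert y\Vert$ for smooth $y$, and by continuity for all $y$.

A \emph{network of depth $k$} is any composition
\begin{equation}
F=A_k\circ\Sigma_k\circ A_{k-1}\circ\cdots\circ\Sigma_1\circ A_0 .
\end{equation}
The $A_j$ are continuous affine maps between real Hilbert spaces.
Each $\Sigma_j$ maps some $\mathbf{L}^2(X;\Hi)$ to $\mathbf{L}^2(X;\R)$ by $(\Sigma_jf)(x)=\sigma_x(f(x))$.
Here, $X$ is a $\sigma$-finite measure space of units, such as time $\times$ channel, and $\Hi$ is a separable Hilbert space.
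The activations $\sigma_x:\Hi\to\R$ are convex, $1$-Lipschitz, null at the origin, and measurable in $x$.
The gain $L$ is the product of the norms of the linear parts of the $A_j$.

This definition covers the modulus, the rectifier, max-pooling and Euclidean pooling of any size, and skip connections.
It contains spiral and joint time--frequency scattering \cite{spiral,joint}, which have depth two.
The truncation of $\Sc$ to paths of length at most $k$ is a network of depth $k$ and gain one, in which linear activations carry the earlier coefficients forward.

\section{Smoothness across a convex layer}
Lipschitz functions preserve one derivative.
Convex ones preserve almost half a derivative more.

\begin{thm}
\label{thm:convex}
Let $\sigma$ be convex and $1$-Lipschitz on a real Hilbert space $\Hi$, and let $1<s<\frac32$.
Every $f\in\mathbf{L}^2(\T;\Hi)$ satisfies
\begin{equation}
|\sigma\circ f|_s\leq K_s|f|_s,\qquad K_s=\frac{8}{2-4^{s-1}} .
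\end{equation}
\end{thm}

For the absolute value of a real function, boundedness in this range is due to Bourdaud and Meyer \cite{bourdaud}; see also Oswald \cite{oswald}.
We need vector-valued $f$, a case for which we know of no reference.

\begin{proof}
Assume first that $f$ is a trigonometric polynomial and that $\sigma$ is smooth on the finite-dimensional span of its range.
Put $\tau=s-1$, $\omega_g(h)=\Vert g(\cdot+h)-g\Vert$, and
$[w]^2=\int_0^\infty w(h)^2h^{-1-2\tau}\dd h$.
Parseval's identity gives $[\omega_{g'}]=c_\tau|g|_s$, where $c_\tau>0$ depends only on $\tau$.
Moreover, $[w(\xi\,\cdot)]=\xi^\tau[w]$ for $\xi>0$.

Let $u=(\sigma\circ f)'=\langle\nabla\sigma(f),f'\rangle$.
For $h>0$, let $v=(f(t+h)-f(t))/h$.
By convexity,
$\langle\nabla\sigma(f(t+h))-\nabla\sigma(f(t)),v\rangle\geq0$.
Since $\Vert\nabla\sigma\Vert\leq1$, we deduce $u(t+h)-u(t)\geq-\rho_h(t)$, where
\begin{equation}
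\rho_h(t)=\Vert f'(t+h)-v\Vert_{\Hi}+\Vert f'(t)-v\Vert_{\Hi}.
\end{equation}
As $v$ is the average of $f'$ over $[t,t+h]$, we have $\Vert\rho_h\Vert\leq2\int_0^1\omega_{f'}(\xi h)\dd\xi$.
Therefore $[h\mapsto\Vert\rho_h\Vert]\leq2[\omega_{f'}]$.

Real numbers $\alpha,\beta$ with negative parts $\alpha_-,\beta_-$ satisfy
$\alpha^2+\beta^2\leq(\alpha+\beta)^2+2\alpha_-|\beta|+2\beta_-|\alpha|$.
We apply this to the increments of $u$ over $[t,t+h]$ and $[t+h,t+2h]$, and integrate in $t$:
\begin{equation}
2\omega_u(h)^2\leq\omega_u(2h)^2+4\Vert\rho_h\Vert\,\omega_u(h).
\end{equation}
Integrating against $h^{-1-2\tau}\dd h$ and using the Cauchy--Schwarz inequality yields $(2-4^\tau)[\omega_u]^2\leq8[\omega_{f'}][\omega_u]$.
This is the claim, because $[\omega_u]$ is finite.

To remove the assumptions, mollify $\sigma$ on the finite-dimensional span, which keeps it convex and $1$-Lipschitz, and then approximate $f$ by its Fourier partial sums.
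In both limits, $\sigma\circ f$ converges in $\mathbf{L}^2$, where $|\cdot|_s$ is lower semicontinuous.
\end{proof}

The square of $|\cdot|_s$ adds up over units, and an affine map multiplies $|\cdot|_s$ by its operator norm at most.
Neither fact involves the width.
Since $K_{5/4}<14$, every closed curve of inputs $\varphi\mapsto z_\varphi$ and every network of depth $k$ and gain $L$ satisfy
\begin{equation}
|F\circ z|_{5/4}\leq14^kL\,|z|_{5/4}.
\label{eq:network}
\end{equation}
In this inequality, smoothness refers to the parameter $\varphi\in\T$.

\section{Application to two beating tones}
Applied to the time variable, Theorem \ref{thm:convex} controls the energy of deep layers.
An argument with one derivative, like that for Equation \ref{eq:basic}, gives a decay of order $Q^{-2}$ per layer.
The true exponent is three.

\begin{thm}
\label{thm:decay}
If $y$ has degree at most $N$ and $1<s<\frac32$, then
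\begin{equation}
E_{m+1}(y)\leq\big(K_s^2Q^{-2s}\big)^mN^{2s}\Vert y\Vert^2 .
\label{eq:upper}
\end{equation}
Conversely, let $y(t)=\cos(f_1t)+\cos((f_1+1)t)$, where the integers $f_1$ and $f_1+1$ lie in the same passband.
For every $\eta>0$, there is $c_\eta>0$, independent of $Q$ and $f_1$, such that
\begin{equation}
\liminf_{m\to\infty}E_m(y)^{1/m}\geq c_\eta Q^{-3-\eta}.
\label{eq:lower}
\end{equation}
\end{thm}

The proof is in Appendix A.
With the squared modulus of \cite{source}, two tones leave nothing after the second layer.
With the ordinary modulus, they reach every layer, and no bandlimited signal has a worse exponent as $Q\to\infty$.

\section{Beyond a single architecture:\\the logarithmic depth law}
From now on, $Q=1$, which is the dyadic wavelet in the theorem of \cite{source}.
For a network $F$ from signals to $\ell^2$, let $\err_N(F)$ be the supremum of $\Vert F(y)-\Sc y\Vert$ over real trigonometric polynomials of degree at most $N$ and norm at most one.
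The zero map has error one.
Here is our main result, whose proof occupies Appendices B and C.

\begin{thm}
\label{thm:main}
For every $a>0$, there is $c>0$ such that the following holds for all sufficiently large $N$.
\begin{enumerate}
\item Some network of depth $\lceil(1+a)\log_3N\rceil$ and gain one has $\err_N\leq N^{-a}$.
\item Every network of depth $k$ and gain $L$ with $\err_N\leq N^{-a}$ satisfies $14^kL\geq N^c$.
\item Every network with $14^kL\leq(\log_2N)^{1/100}$ has $\err_N\geq1-o(1)$, where $o(1)$ depends only on $N$.
\end{enumerate}
\end{thm}

Consequently, among networks of gain at most $N^{c/2}$, the least depth that achieves accuracy $N^{-a}$ is $\Theta(\log N)$.
The same holds if each layer has norm bounded by a fixed constant at least equal to one.
By the third statement, no two-layer variant of scattering with bounded gain emulates the full transform on all periodic sounds, even coarsely.
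A fixed activation that is a difference of convex Lipschitz functions, such as $\tanh$, is also covered: splitting each unit in two only changes the constant $14$.

In view of Equation \ref{eq:network}, we need a smooth curve of sounds whose image under $\Sc$ is rough.
Let $\Pi_M^{>}$ be the projection onto frequencies of modulus above $M/4$ in the variable $\varphi$.

\begin{prop}
\label{prop:fold}
There is a constant $C_0\geq1$ with the following property.
Let $m\geq2$, $M=2^m$, and $D=M^{-7/2}$.
There is a closed curve $\varphi\mapsto z_\varphi$ of nonnegative trigonometric polynomials, of norm one, degree at most $M^{C_0}$, and spectrum in $3\Z$, such that
\begin{equation}
|z|_{5/4}\leq C_0D,\qquad
\Vert\Pi_M^{>}(\Sc\circ z)\Vert\geq\frac{D}{C_0M^{9/8}} .
\end{equation}
\end{prop}

The mechanism is as follows.
Let an envelope equal $x$ for a small fraction of each period and $\frac12$ otherwise.
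Its nonconstant part is proportional to $x-\frac12$, so the nodes below it are proportional to $|x-\frac12|$.
Together, they keep almost all of the sensitivity to $x$.
Nesting $m$ such envelopes at successive time scales iterates a tent map.

The difficulty is that the final oscillations are exponentially small, whereas a logarithmic bound leaves only a constant ratio between successive scales.
The scales therefore interfere by a constant amount.
We show that the interference at each stage stays small relative to the amplitude \emph{of that stage}, which is enough for the oscillations to survive.

\section{Conclusion}
We have shown that the logarithmic relation between depth and bandwidth, found in \cite{source} for one architecture, is also a lower bound for all networks with convex activations and moderate gain.
The same Sobolev inequality identifies the optimal exponent of energy decay.
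These statements concern worst-case signals, and we have not optimized their constants.
The depth is determined up to a constant factor at polynomial accuracy only.
At constant accuracy and gain, it lies between the orders $\log\log N$ and $\log N$, and we leave this gap open.

\section*{Appendix A: proof of Theorem \ref{thm:decay}}
\begin{proof}
Let $z=y\ast\psi_\lambda$ be nonzero, and let $n_0$ be the least integer in the passband.
Every integer $n$ in that band has $0\leq n-n_0\leq(2^{1/Q}-1)\lambda\leq n/Q$.
Theorem \ref{thm:convex}, applied to $e^{-\ii n_0t}z$, gives $\big||z|\big|_s\leq K_sQ^{-s}|z|_s$.
Moreover, $\sum_\lambda|y\ast\psi_\lambda|_s^2=|y|_s^2$.
Iterating and using Equation \ref{eq:balance} proves Equation \ref{eq:upper}.

For the converse, fix $1<r<2$ and put $\gamma=2/r-1$.
We use two classical results \cite{zygmund}.
Fourier projections onto intervals are uniformly bounded on $\mathbf{L}^r(\T)$ (M. Riesz).
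The dyadic blocks $g_j$ of a function $g$ satisfy $\Vert(\sum_j|g_j|^2)^{1/2}\Vert_r\leq C_r\Vert g\Vert_r$ (Littlewood--Paley).
As $r<2$, Minkowski's inequality bounds $(\sum_j\Vert g_j\Vert_r^2)^{1/2}$ by the left-hand side.
Each octave contains $Q$ passbands, so that, for some $C_r\geq2$,
\begin{equation}
\sum_\lambda\Vert g\ast\psi_\lambda\Vert_r^2\leq C_rQ\Vert g\Vert_r^2 .
\end{equation}
The mean of a node is at most its $\mathbf{L}^r$ norm.
Summing Equation \ref{eq:balance} over depths therefore gives
\begin{equation}
E_m(g)\geq\Vert g\Vert^2-(C_rQ)^m\Vert g\Vert_r^2 .
\label{eq:sparse}
\end{equation}

The two-tone signal has a first-order node equal to $\sqrt2|\cos(t/2)|$, with Fourier coefficients $\frac{2\sqrt2}{\pi}\frac{(-1)^{n+1}}{4n^2-1}$.
Let $g$ be its child in a band $\lambda\geq4Q$, which contains $B\asymp\lambda/Q$ integers.
Then $\Vert g\Vert^2\asymp B\lambda^{-4}\asymp Q^{-4}B^{-3}$.
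Summation by parts gives $g(\pi+t)\leq C\lambda^{-2}\min(B,1/|t|)$ for $|t|\leq\pi$.
Hence $\Vert g\Vert_r^2\leq C_r'B^{-\gamma}\Vert g\Vert^2$.

We choose the least such $\lambda$ for which $B^\gamma\geq2C_r'(C_rQ)^m$.
By Equation \ref{eq:sparse},
\begin{equation}
E_{m+2}(y)\geq\tfrac12\Vert g\Vert^2\geq c_rQ^{-4}(C_rQ)^{-3m/\gamma}.
\end{equation}
Taking $r$ so close to one that $3/\gamma\leq3+\eta$ proves Equation \ref{eq:lower}.
\end{proof}

\section*{Appendix B: proof of Proposition \ref{prop:fold}}
\begin{proof}
All signals below have period $2\pi/3$, i.e., spectrum in $3\Z$, and so do their nodes.

\emph{Step 1: construction.}
Let $A$ be the set of times in the first $1/128$ of each period.
By conservation of the norm, the coefficients $b_q=\Sc[q]\one_A$ of nonempty paths $q$ have total energy $2^{-7}(1-2^{-7})$.
We fix a finite set $\mathcal P$ of nonempty paths with $b_q>0$ and
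\begin{equation}
\sum_{q\in\mathcal P}b_q^2\geq0.98\cdot2^{-7}.
\label{eq:efficiency}
\end{equation}
Let $b_*\leq1$ be the least $b_q$ and $\nu_*$ the greatest length in $\mathcal P$.
Set
\begin{equation}
\delta=10^{-3}b_*,\quad B_1=\frac5{b_*},\quad B_2=\frac{13\cdot2^{\nu_*}B_1}{b_*}.
\end{equation}
Next, we fix smooth windows $0\leq\chi\leq\one_A$ and $0\leq\widetilde\chi\leq1-\one_A$ with
\begin{equation}
\Vert\one_A-\chi\Vert+\Vert1-\one_A-\widetilde\chi\Vert\leq\delta/2.
\label{eq:windows}
\end{equation}
Lastly, let $d\geq128$ be a power of two that exceeds every frequency in the paths of $\mathcal P$.
In Steps 2 and 3, $C$ denotes constants that depend only on the two windows, and $d$ is taken large in terms of $C$, $B_1$, $B_2$, and $\delta$.
None of these choices depends on $m$.

Write $u\up(t)=u(dt)$.
For $\theta\in[0,1]$, define $Y_0=\theta$, $P_0=1$, and
\begin{equation}
Y_{\ell+1}=\chi Y_\ell\up+\tfrac12\widetilde\chi P_\ell\up,
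\qquad
P_{\ell+1}=0.49\,\chi P_\ell\up .
\label{eq:recursion}
\end{equation}
These signals take values in $[0,1]$, and $Y_\ell$ is affine in $\theta$.
The set $A$ consists of whole periods of $u\up$, so $\Vert\chi u\up\Vert^2\leq2^{-7}\Vert u\Vert^2$.
Hence $\Vert\partial_\theta Y_m\Vert\leq D$.

Fix $q_1,\ldots,q_m\in\mathcal P$.
Let $p_0=\emptyset$ and $p_{\ell+1}=(dp_\ell,q_{\ell+1})$, where $dp$ is the path $p$ with every frequency multiplied by $d$.
Different sequences $(q_\ell)$ give different paths $p_m$, because successive stages occupy disjoint frequency ranges.
We will track
\begin{equation}
R_\ell=\Sc[p_\ell]P_\ell,\qquad x_\ell(\theta)=\Sc[p_\ell]Y_\ell/R_\ell .
\end{equation}

\emph{Step 2: commuting a filter with a window.}
For a power of two $\lambda\geq1$, define a seminorm $\kappa_\lambda$ by
\begin{equation}
\kappa_\lambda(u)^2=\sup_{\eta\in\R\setminus\{0\}}\sum_{n\in3\Z}
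\frac{|\widehat\psi_\lambda(n+\eta)-\widehat\psi_\lambda(n)|^2}{\eta^2}|\widehat u(n)|^2 .
\end{equation}
No power of two is a multiple of three, so the sum vanishes for $|\eta|<1$.
It follows that $\kappa_\lambda(u)\leq\sqrt2\Vert u\Vert$.
For $g\in\{\chi,\widetilde\chi\}$, we have
\begin{align}
\Vert(gu\up)\ast\psi_{d\lambda}-g\,(u\ast\psi_\lambda)\up\Vert&\leq C\kappa_\lambda(u)/d,
\label{eq:comm1}\\
\kappa_{d\lambda}(gu\up)&\leq C\kappa_\lambda(u)/d .
\label{eq:comm2}
\end{align}
Indeed, expand $g$ in its Fourier series and use the triangle inequality.
In Equation \ref{eq:comm1}, the mode $e^{\ii jt}$ multiplies $\widehat u(n)$ by $\widehat\psi_\lambda(n+j/d)-\widehat\psi_\lambda(n)$, and so contributes at most $|\widehat g(j)||j|\kappa_\lambda(u)/d$.
In Equation \ref{eq:comm2}, only $|\eta|\geq1$ matters, and the multiplier is $\widehat\psi_\lambda(n+(j+\eta)/d)-\widehat\psi_\lambda(n+j/d)$.
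After division by $|\eta|$, it contributes at most $|\widehat g(j)|(1+2|j|)\kappa_\lambda(u)/d$.
Both series converge because $g$ is smooth.

\emph{Step 3: an approximate tent map.}
Write $p_\ell=(\lambda_1\ldots\lambda_\nu)$.
We call a signal $Z$ \emph{$\ell$-regular} if its nodes $u_i=\U[\lambda_1\ldots\lambda_i]Z$ satisfy
\begin{equation}
\Vert u_\nu\Vert\leq B_1R_\ell,\quad
\sum_{i=1}^\nu2^{\nu-i}\kappa_{\lambda_i}(u_{i-1})\leq B_2R_\ell .
\label{eq:regular}
\end{equation}
We prove by induction that $R_\ell>0$, that $P_\ell$ is $\ell$-regular, and that $Y_\ell$ is $\ell$-regular whenever $x_0,\ldots,x_{\ell-1}\in[0,1]$.
For $\ell=0$, the path is empty and $R_0=1$, so this is clear.

For the induction step, abbreviate $R=R_\ell$ and $q=q_{\ell+1}$.
Both signals in Equation \ref{eq:recursion} have the form $Z=\alpha\chi Z_1\up+\beta\widetilde\chi Z_2\up$, with $\alpha,\beta\in[0,1]$ and with $Z_1,Z_2$ being $\ell$-regular.
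Let $u_i,v_i$ be the nodes of $Z_1,Z_2$ along $p_\ell$.
The means $\bar u,\bar v$ of $u_\nu,v_\nu$ belong to $[0,R]$; for $Y_\ell$, this is the assumption $x_\ell\in[0,1]$.
Let $w_i$ be the nodes of $Z$ along $dp_\ell$, and put
\begin{align*}
e_i&=\Vert w_i-\alpha\chi u_i\up-\beta\widetilde\chi v_i\up\Vert,\\
\gamma_i&=\kappa_{\lambda_i}(u_{i-1})+\kappa_{\lambda_i}(v_{i-1}).
\end{align*}
Since $\chi\widetilde\chi=0$, the modulus acts separately on the two windowed terms.
Equation \ref{eq:comm1} thus gives $e_i\leq e_{i-1}+C\gamma_i/d$, with $e_0=0$.
Equation \ref{eq:comm2} then gives
\begin{equation*}
\kappa_{d\lambda_i}(w_{i-1})\leq\frac{C\gamma_i}{d}+\sqrt2e_{i-1}\leq\frac Cd\sum_{j\leq i}\gamma_j .
\end{equation*}
We sum with weights $2^{\nu-i}$ and use Equation \ref{eq:regular}.
For large $d$,
\begin{equation}
e_\nu+\sum_{i=1}^\nu2^{\nu-i}\kappa_{d\lambda_i}(w_{i-1})\leq\frac{CB_2R}{d}\leq\frac{\delta R}4 .
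\label{eq:old}
\end{equation}

Let $\mu<d$ be the first frequency of $q$.
The spectrum of $(u_\nu-\bar u)\up$ lies outside $(-3d,3d)$.
Only the modes of $\chi$ with $|j|\geq d$ can bring it into the passband of $\psi_\mu$, and $\sum_{|j|\geq d}|\widehat\chi(j)|\leq C/d$.
The same holds for $v_\nu$ and $\widetilde\chi$.
Replacing $u_\nu,v_\nu$ by their means therefore changes the output of $\psi_\mu$ by at most $CB_1R/d\leq\delta R/4$.
Next, replacing the windows by $\one_A$ and $1-\one_A$ costs at most $\delta R/2$, by Equation \ref{eq:windows}.
Since $\psi_\mu$ annihilates constants,
\begin{equation}
\Vert w_\nu\ast\psi_\mu-(\alpha\bar u-\beta\bar v)\,\one_A\ast\psi_\mu\Vert\leq\delta R .
\end{equation}
By homogeneity and nonexpansiveness, every later node along $q$ is within $\delta R$ of $|\alpha\bar u-\beta\bar v|$ times the corresponding node of $\one_A$.
In particular, these nodes have norm at most $2R$.
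Taking the mean of the last one, we obtain
\begin{align}
R_{\ell+1}&=(0.49+\epsilon)\,b_qR_\ell,
\label{eq:amplitude}\\
x_{\ell+1}&=\frac{|x_\ell-\frac12|+\epsilon'}{0.49+\epsilon},
\qquad|\epsilon|,|\epsilon'|\leq10^{-3}.
\label{eq:tent}
\end{align}

It remains to check that $Z$ is $(\ell+1)$-regular.
We have $R_{\ell+1}\geq0.489b_*R$, so $2R\leq B_1R_{\ell+1}$, which is the first condition.
In the second, the first $\nu$ terms add up to at most $2^{\nu_*}R$, by Equation \ref{eq:old}.
The other terms have total weight below $2^{\nu_*}$.
They involve $w_\nu$ and later nodes, all of norm at most $3B_1R$.
The whole sum is thus at most
\begin{equation*}
2^{\nu_*}(1+3\sqrt2B_1)R\leq6\cdot2^{\nu_*}B_1R\leq B_2R_{\ell+1},
\end{equation*}
which completes the induction.

\emph{Step 4: counting oscillations.}
Let $J=[0.01,0.99]$.
An \emph{$\ell$-crossing} is a closed interval of parameters $\theta$ on which $x_0,\ldots,x_\ell$ stay in $J$, and whose endpoints $x_\ell$ maps to the two endpoints of $J$.
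Since $x_0=\theta$, the interval $J$ is a $0$-crossing.

On an $\ell$-crossing, Equation \ref{eq:tent} shows that $x_{\ell+1}\geq0.489/0.491>0.99$ at both ends, and that $x_{\ell+1}<0.01$ at a point where $x_\ell=\frac12$.
By continuity, this interval contains two disjoint $(\ell+1)$-crossings.
There are thus $M$ disjoint $m$-crossings.

\emph{Step 5: from oscillations to high frequencies.}
Put $\theta=(1+\cos\varphi)/2$ and $T(\varphi)=\Sc[p_m]Y_m$.
Each crossing is traversed twice.
We can therefore cut $\T$ into $M$ arcs, on each of which $T$ rises by at least $0.98R_m$ and then falls by at least $0.98R_m$.

Let $V=\Pi_M^{>}T$.
The polynomial $T-V$ has degree at most $M/4$, so it is constant or has at most $M/2$ critical points.
It is thus monotone on at least $M/2$ arcs.
On each of these, $V$ varies by at least $0.98R_m$, during either the rise or the fall.
The integral of $|VV'|$ over such an arc is the total variation of $V|V|/2$, hence at least $(0.98R_m)^2/4$.
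Consequently,
\begin{equation}
2\pi\Vert V\Vert\,\Vert T'\Vert\geq2\pi\Vert V\Vert\,\Vert V'\Vert\geq0.12\,MR_m^2 .
\end{equation}

We now sum over $(q_1,\ldots,q_m)\in\mathcal P^m$.
Since $\Sc$ is nonexpansive, $\sum\Vert T'\Vert^2\leq D^2$.
Equations \ref{eq:efficiency} and \ref{eq:amplitude} give $\sum R_m^2\geq(0.489^2\cdot0.98)^mD^2$.
Because $2\cdot0.489^2\cdot0.98>0.468>2^{-9/8}$, the Cauchy--Schwarz inequality yields
\begin{equation}
\Big(\sum\Vert V\Vert^2\Big)^{1/2}\geq\frac{D}{60M^{9/8}} .
\label{eq:rough}
\end{equation}

\emph{Step 6: bandwidth and normalization.}
By Equation \ref{eq:recursion}, $\Vert\partial_tY_m\Vert=O(d^m)$ uniformly in $\theta$.
The Fej\'er mean $y$ of $Y_m$ of degree $n$ is within $\Vert\partial_tY_m\Vert/n$ of $Y_m$.
For some $n=M^{O(1)}$, replacing $Y_m$ by $y$ thus loses at most half of the lower bound in Equation \ref{eq:rough}.
The signal $y$ still takes values in $[0,1]$ and is affine in $\theta$, with $\Vert\partial_\theta y\Vert\leq D$.
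Denoting its mean by $\bar y$, we set
\begin{equation}
z_\varphi=\tfrac12(y-\bar y)+\sqrt{1-\tfrac14\Vert y-\bar y\Vert^2}.
\end{equation}
This signal is nonnegative and has norm one, and $|z|_{5/4}\leq|z|_2=O(D)$.
For nonempty paths, $\Sc[p]z_\varphi=\frac12\Sc[p]y$.
The proposition follows for a large enough $C_0$.
\end{proof}

\section*{Appendix C: proof of Theorem \ref{thm:main}}
\begin{proof}
The first statement follows from Equation \ref{eq:basic}, by truncating $\Sc$.
For the other two, take the curve of Proposition \ref{prop:fold} and put $h=M^{-37/8}/C_0$, so that $\Vert\Pi_M^{>}(\Sc\circ z)\Vert\geq h$.
Let $\Delta$ be the power of two in $(4M^{C_0},8M^{C_0}]$.
For an integer $r\geq1$ and $(\varphi_1,\ldots,\varphi_r)\in\T^r$, define
\begin{equation}
Z(t)=\prod_{i=1}^rz_{\varphi_i}(\Delta^{r-i}t).
\end{equation}
The frequencies in the expansion of this product are distinct.
Hence $\Vert Z\Vert=1$, and $Z$ is a linear isometric image of any one factor when the others are fixed.
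Its degree is below $\Delta^r$.

We first show that $\Sc Z$ factorizes.
For $r\geq2$, write $Z(t)=u(\Lambda t)g(t)$, with $u=z_{\varphi_1}$ and $\Lambda=\Delta^{r-1}$.
The factor $g$ is nonnegative and has degree below $\Lambda/2$.
Let $w$ be any signal with spectrum in $3\Z$.
As in Step 2 above, $\widehat\psi_\lambda(n+\eta)=\widehat\psi_\lambda(n)$ for $n\in3\Z$ and $|\eta|<1$, so
\begin{equation}
|(w(\Lambda\,\cdot)g)\ast\psi_{\Lambda\lambda}|=|w\ast\psi_\lambda|(\Lambda\,\cdot)\,g .
\end{equation}
Furthermore, the part of $w(\Lambda\,\cdot)g$ with spectrum in $[-\Lambda,\Lambda]$ is $\widehat w(0)g$.
Therefore,
\begin{equation}
\Sc[\Lambda p,q]Z=\Sc[p]u\cdot\Sc[q]g
\end{equation}
for every path $p$ and every path $q$ that is empty or starts below $\Lambda$.
Each path splits uniquely as such a pair $(\Lambda p,q)$, and $\Sc g$ vanishes on all other $q$.
By induction, $\Sc Z$ equals $\Sc z_{\varphi_1}\otimes\cdots\otimes\Sc z_{\varphi_r}$, up to identically null coordinates and a fixed relabeling.

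Let $\Pi$ be the projection of $\mathbf{L}^2(\T^r;\ell^2)$ onto frequencies of modulus at most $M/4$ in every variable.
Each $\Sc z_\varphi$ has norm one, so
\begin{equation}
\Vert(\mathrm{Id}-\Pi)\Sc Z\Vert^2\geq1-(1-h^2)^r .
\end{equation}
Now let $F$ have depth $k$ and gain $L$, and put $G=14^kL$.
Applying Equation \ref{eq:network} in each variable separately, we find
\begin{equation}
\Vert(\mathrm{Id}-\Pi)F(Z)\Vert^2\leq r\,(M/4)^{-5/2}(GC_0D)^2 .
\end{equation}
Thus, whenever $\Delta^r\leq N$, the triangle inequality gives
\begin{equation}
\err_N(F)\geq\sqrt{1-(1-h^2)^r}-C_1\sqrt r\,h\,GM^{-1/8},
\label{eq:final}
\end{equation}
where $C_1=4^{5/4}C_0^2$.

For the second statement, take $r=1$ and $m=\lfloor c'\log_2N\rfloor$.
If $c'>0$ is small enough in terms of $a$, then $\Delta\leq N$ and $h\geq2N^{-a}$ for large $N$.
By Equation \ref{eq:final}, $\err_N(F)\leq N^{-a}$ forces $G\geq M^{1/8}/(2C_1)$, which exceeds $N^{c'/9}$ for large $N$.

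For the third statement, take $m=\lfloor\frac1{10}\log_2\log_2N\rfloor$ and $r=\lceil mh^{-2}\rceil$.
Then $r\log_2\Delta=O(m^22^{37m/4})=o(\log N)$, so $\Delta^r\leq N$ for large $N$.
The first term in Equation \ref{eq:final} is at least $\sqrt{1-e^{-m}}$, which tends to one.
The second is $O\big(\sqrt m\,(\log N)^{1/100-1/80}\big)$, which tends to zero.
\end{proof}

\end{document}
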